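# Optimal Screening with High-Probability Guarantees via Priced Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening stage reduces a pool of $m$ candidates to a shortlist, and it fails if the shortlist holds fewer than $k$ qualified candidates. The Calibrated Subset Selection (CSS) algorithm of Wang, Joachims and Gomez Rodriguez is near-optimal when $k$ qualified candidates are required on average. They asked for an algorithm of optimal shortlist size when the shortlist must contain them with high probability. We answer this question. For any classifier, our algorithm uses $n$ labeled candidates to certify, with confidence $1-\alpha$, a failure probability of at most $\beta$. If the classifier is monotone, as in the analysis of CSS, then $n=O\big(m\ln(2/\alpha)/(\beta\varepsilon^2)\big)$ suffices for its expected shortlist size to be at most that of every policy with failure probability at most $(1-\varepsilon)\beta$. The competing policies may depend arbitrarily on all the scores in the pool. The dependence on $m$, $\varepsilon$ and $\alpha$ is optimal. So is the dependence on $\beta$, if $k$ is bounded or shortlists must have at least $k$ members. In contrast, CSS can need shortlists that are $\Omega(m)$ times longer, however it is tuned.

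## 1 Introduction

A recruiter who has $k$ positions to fill, or a clinician who needs $k$ eligible patients, can examine only a few candidates closely. A classifier is therefore used to score the pool and to draw up a shortlist. A long shortlist wastes effort, and one with too few qualified candidates defeats the purpose of the process.

Wang, Joachims and Gomez Rodriguez [1] introduced distribution-free guarantees for this problem. Their CSS algorithm learns a score threshold from $n$ calibration examples. With probability $1-\alpha$, the *expected* number of qualified candidates above the threshold is at least $k$. For monotone classifiers, they show that threshold rules are optimal for this constraint, and that CSS overshoots $k$ by at most $m/n+m\sqrt{2\ln(2/\alpha)/n}$.

A constraint on the mean allows many shortlists to fall short. One can inflate $k$ and apply a concentration inequality, as is done in [1], but this gives up optimality. That paper leaves open how to minimize the expected or worst-case size subject to having enough qualified candidates with high probability.

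For the expected size, the problem changes in kind. The best policy adapts to the pool, and it depends on the entire function that maps scores to qualification probabilities. In the worst case this function can be estimated only at rate $n^{-1/3}$, and each decision combines up to $m$ of its values.

**Our Contributions.** We first show that fixed thresholds can lose a factor of order $\min(m,1/\beta)$ in shortlist size (Proposition 3.1), and we prove lower bounds on the calibration data that any algorithm needs (Theorem 3.2). We then give an efficient algorithm, Priced Subset Selection (PSS). Under the assumptions of [1], our main result (Theorem 4.3) strengthens the CSS guarantee in three ways.

- It controls the number of qualified candidates in the realized shortlist.
- It bounds the shortlist size itself, against all randomized and pool-dependent policies.
- Its sample size is linear in $m$ and has no superfluous logarithmic factors. For bounded $k$, the overshoot bound of CSS becomes $O(k)$ only when $n$ is of order $m^2$.

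The proof rests on a structural fact. As one shortlisted candidate moves up the ranking, the number of others whom an optimal policy shortlists first rises and then falls (Lemma A.2). As a result, only cumulative estimation errors matter, and these decay at rate $n^{-1/2}$ (Theorem 4.2). We also settle the easier worst-case version of the question (Proposition 4.5).

**Further Related Work.** Calibrating a fixed one-parameter family of rules by an order statistic goes back to Wilks [2]. See also [3, 4] and the risk-controlling sets of [5]. Grouping calibration points into artificial batches appears as a baseline in Lee, Tchetgen Tchetgen and Dobriban [6], who develop more economical methods for valid inference on batches. ConfHit [7] certifies that a batch contains at least one hit, also under covariate shift, and then prunes the batch. These methods address validity rather than competition with the best pool-dependent shortlist. The validity step of PSS is the classical one, and so is the Lagrangian description of sets of minimum expected size [8]. What is new is the proof that the right family of policies can be learned at the optimal rate.

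Isotonic recalibration is due to Zadrozny and Elkan [9]. Rossellini et al. [10] show that its calibration error over intervals is $O(n^{-1/2})$, and they relate this error to decisions about single examples. We need a variance-sensitive bound, which we obtain by adapting Marshall's lemma [11] and offset symmetrization [12]. Guo et al. [13] learn policies on product distributions under finite supports or a strong monotonicity property of the optimization problem. We assume neither.

## 2 Problem Formulation

Each candidate is an independent draw $(X,Y)\sim P$, where $Y=1$ means qualified. A fixed classifier $f$ assigns the score $f(X)$. As in [1], the score is nonatomic, which can be arranged by breaking ties at random.

Fix $1\le k\le m$. A *policy* $\pi$ is any randomized map from the $m$ scores of a pool to a shortlist $S\subseteq[m]$. We allow hard limits $\ell\le |S|\le\bar\ell$, where $0\le\ell\le k\le\bar\ell\le m$, and all policies must respect them. The setting of [1] is the *unrestricted* case $\ell=0$, $\bar\ell=m$. Taking $\ell=k$ stops a policy from saving effort by abandoning unpromising pools. Define
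$$
\mathrm{fail}(\pi)=\Pr\Big(\sum_{i\in S}Y_i<k\Big),\qquad \mathrm{size}(\pi)=\mathbb E|S|,\qquad
\mathrm{OPT}(\beta)=\inf\{\mathrm{size}(\pi):\mathrm{fail}(\pi)\le\beta\},
$$
with $\inf\emptyset=\infty$. As in the high-probability guarantee of [1], the probability is over both the pool and its labels.

An algorithm receives $n$ independent labeled candidates and either returns a policy $\hat\pi$ or abstains. Abstention is needed because the target may be unattainable. For $\alpha,\beta,\varepsilon\in(0,1)$, we want the following to hold with probability at least $1-\alpha$.

- **(V) Validity.** If a policy $\hat\pi$ is returned, then $\mathrm{fail}(\hat\pi)\le\beta$.
- **(O) Optimality.** If $\mathrm{OPT}((1-\varepsilon)\beta)<\infty$, then a policy $\hat\pi$ is returned and $\mathrm{size}(\hat\pi)\le\mathrm{OPT}((1-\varepsilon)\beta)$.

A candidate's *position* $U$ is the fraction of the population with a higher score. It is uniform on $[0,1]$, and the top candidates are those with the smallest positions. Our algorithms only compare scores, so we may describe them in terms of positions. Let $\eta(u)=\Pr(Y=1\mid U=u)$. The classifier is *monotone*, in the sense of [1], if $\eta$ is nonincreasing.

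For $p:[0,1]\to[0,1]$, let $\phi(\pi;p)$ be the failure probability of $\pi$ when a candidate at position $u$ is qualified with probability $p(u)$. Thus $\mathrm{fail}(\pi)=\phi(\pi;\eta)$, while $\mathrm{size}(\pi)$ does not depend on $p$. Coupling the labels gives
$$
|\phi(\pi;p)-\phi(\pi;p')|\le m\|p-p'\|_\infty. \tag{1}
$$

All proofs are in the appendices.

## 3 Impossibility of Near-Optimal Screening with Fixed Thresholds or Little Data

For every calibration set and every choice of its parameters, the policy of CSS is a fixed threshold rule. Such rules can be far from optimal.

**Proposition 3.1.** *Consider the unrestricted case with $k=1$ and $\beta<1/4$. There is a monotone instance with $\mathrm{OPT}(\beta/2)\le1+4\beta m$ on which every fixed threshold rule, and every rule that lists a fixed number of top candidates, has failure probability above $\beta$ or size at least $2m/3$.*

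With $\beta=1/m$ and $m\ge5$, this compares a size of at most $5$ with one of at least $2m/3$. The next result applies to all algorithms.

**Theorem 3.2.** *Let $\alpha<1/4$, $\beta\le1/3$ and $\varepsilon\le1/8$. Suppose an algorithm satisfies (V) and (O) with probability at least $1-\alpha$ on every monotone instance.*

*(a) If $\ell=k$ or $\beta\le1/(3k)$, then $n\ge \dfrac{m\ln(1/(4\alpha))}{144\,\beta\varepsilon^2}$.*

*(b) If $\bar\ell=m$, then $n\ge\dfrac{m\ln(1/(4\alpha))}{50\,\varepsilon^2}$ for every $k$.*

## 4 Screening Algorithms with High-Probability Guarantees

**An Optimal Policy with Known Qualification Probabilities.** Let $q:[0,1]\to(0,1)$ be nonincreasing. Given a pool, let $Q_j$ be the probability under $q$ that its top $j$ candidates include at least $k$ qualified ones. For a price $c\in\mathbb R$, let $J_c^-$ and $J_c^+$ be the smallest and largest maximizers of
$$
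Q_j-cj,\qquad \ell\le j\le\bar\ell .
$$
The *price policy* $\pi_{q,c,z}$ lists the top $J_c^-$ candidates with probability $z$, and the top $J_c^+$ otherwise. As a function of $c$, $J_c^-$ is a nonincreasing, right-continuous step function with left limits $J_c^+$. It equals $\bar\ell$ for $c<0$ and $\ell$ for $c\ge1$.

**Proposition 4.1.** *Every number in $[\ell,\bar\ell]$ equals $\mathrm{size}(\pi_{q,c,z})$ for some $c,z\in[0,1]$. If $c\ge0$ and a policy $\pi$ has $\mathrm{size}(\pi)\le\mathrm{size}(\pi_{q,c,z})$, then $\phi(\pi;q)\ge\phi(\pi_{q,c,z};q)$.*

**A Sample-Optimal Algorithm with Calibration Data.** PSS learns $q$ from one half of the data and the price from the other half.

> **Algorithm 1: Priced Subset Selection (PSS)**
>
> 1. Fit the nonincreasing least-squares (isotonic) regression of label on position to the first $n_1=\lceil n/2\rceil$ examples. Extend it to a nonincreasing step function $\hat\eta$ with values in $[0,1]$. Set $\kappa=1/(3n_1)$ and $\hat q=\kappa+(1-2\kappa)\hat\eta$.
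> 2. Form $N=\lfloor(n-n_1)/m\rfloor$ disjoint pools from the remaining examples. In each pool, let $T$ be the rank of the $k$-th qualified candidate, with $T=\infty$ if there is none. Using $\hat q$, compute the critical price $\Lambda=\sup\{c:J_c^-\ge T\}\in[-\infty,\infty]$. Draw an independent $\zeta\sim\mathrm{Unif}[0,1]$.
> 3. Let $r\in\{0,\dots,N\}$ be the largest integer with $\Pr(\mathrm{Bin}(N,\beta)<r)\le\alpha/3$. If $r=0$, abstain. Otherwise, let $(\hat c,\hat z)$ be the $r$-th smallest of the pairs $(\Lambda,\zeta)$ in lexicographic order.
> 4. If $\hat c=-\infty$, abstain. If $\hat c=\infty$, return the policy that lists the top $\ell$. Otherwise, return $\pi_{\hat q,\hat c,\hat z}$.

The numbers $Q_j$ for a pool take $O(mk)$ operations by dynamic programming. A finite $\Lambda$ lies in $[0,1]$, and it is the slope between $T-1$ and $T$ of the least concave majorant of $(Q_j)_{\ell\le j\le\bar\ell}$. Hence PSS uses $O(n(k+\log n))$ arithmetic operations.

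Inequality (1) is too crude to analyze PSS. For price policies, however, $\hat\eta$ predicts the failure probability with small relative error. This holds uniformly, so it covers policies built from $\hat\eta$ itself.

**Theorem 4.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $f$ be monotone, put*
$$
L=12+\ln(6/\alpha),\qquad \delta=mL/n_1,\qquad \rho=C_1\sqrt{\delta/\beta},
$$
*and assume $\rho\le1$. With probability at least $1-\alpha/3$, simultaneously for all price policies $\pi=\pi_{q,c,z}$,*
$$
|\phi(\pi;\hat\eta)-\phi(\pi;\eta)|\le\rho\,\big(\beta+\phi(\pi;q)+\phi(\pi;\eta)\big). \tag{2}
$$

This leads to our main result.

**Theorem 4.3.** *For every distribution, classifier and $n$, PSS satisfies (V) with probability at least $1-\alpha$. There is an absolute constant $C_0$ such that, if $f$ is monotone and*
$$
n\ge C_0\,\frac{m\ln(2/\alpha)}{\beta\varepsilon^2}, \tag{3}
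$$
*then PSS satisfies both (V) and (O) with probability at least $1-\alpha$.*

PSS does not need to know $\varepsilon$, and $C_0$ does not depend on $k$, $\ell$ or $\bar\ell$. For $\alpha,\varepsilon\le1/8$ and $\beta\le1/3$, Theorem 3.2 shows that (3) is optimal up to an absolute constant whenever $\ell=k$ or $\beta\le1/(3k)$. In the unrestricted case it is always optimal up to a factor $O(\min(k,1/\beta))$.

The guarantee can also be stated relative to the optimum at the same level $\beta$.

**Corollary 4.4.** *Let $f$ be monotone, $\mathrm{OPT}(\beta/2)<\infty$ and $\varepsilon_n=\sqrt{C_0m\ln(2/\alpha)/(\beta n)}\le1/2$. With probability at least $1-\alpha$, PSS returns a policy with $\mathrm{fail}(\hat\pi)\le\beta$ and*
$$
\mathrm{size}(\hat\pi)\le\mathrm{OPT}(\beta)+2\varepsilon_n\big(\mathrm{OPT}(\beta/2)-\mathrm{OPT}(\beta)\big).
$$

**Minimizing the Worst-Case Size.** In the unrestricted case, consider the following replacement for (O).

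- **(O′)** For every $J$, if some policy with failure probability at most $(1-\varepsilon)\beta$ never lists more than $J$ candidates, then the algorithm returns a policy that never lists more than $J$.

Here a classical tolerance limit is enough. With the pools and the index $r$ of Algorithm 1, let $\hat J$ be the $r$-th largest value of $T$. Abstain if $r=0$ or $\hat J=\infty$, and otherwise list the top $\hat J$ candidates.

**Proposition 4.5.** *Theorem 4.3 holds for this algorithm with (O′) in place of (O). With (O′), the bound of Theorem 3.2(a) holds for all $k$ and all $\beta\le1/3$.*

## 5 Conclusions

Requiring $k$ qualified candidates with high probability calls for policies that adapt to the pool. For monotone classifiers, the best such policy can be learned and certified from $O(m\ln(2/\alpha)/(\beta\varepsilon^2))$ individually labeled candidates, and the certificate remains valid without monotonicity.

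Our bounds do not determine the dependence on $\beta$ when shortlists may have fewer than $k$ members and $1/k\ll\beta\ll1$. We have also not optimized $C_0$, which does not enter the algorithm. A further question is what can be achieved in terms of size for classifiers that are far from monotone.

## References

[1] L. Wang, T. Joachims, M. Gomez Rodriguez. Improving screening processes via calibrated subset selection. ICML, 2022. arXiv:2202.01147.

[2] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 1941.

[3] V. Vovk. Conditional validity of inductive conformal predictors. ACML, 2012.

[4] X. Tong, Y. Feng, J. J. Li. Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 2018.

[5] S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. I. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.

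[6] Y. Lee, E. Tchetgen Tchetgen, E. Dobriban. Batch predictive inference. arXiv:2409.13990.

[7] S. Laghuvarapu, Y. Jin, J. Sun. ConfHit: Conformal generative design with oracle free guarantees. arXiv:2603.07371.

[8] M. Sadinle, J. Lei, L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

[9] B. Zadrozny, C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. KDD, 2002.

[10] R. Rossellini, J. A. Soloff, R. F. Barber, Z. Ren, R. Willett. Can a calibration metric be both testable and actionable? arXiv:2502.19851.

[11] A. W. Marshall. Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*, 1970.

[12] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[13] C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. COLT, 2021. arXiv:1911.11936.

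## Appendix A. Auxiliary Results

Throughout, $C$ is an absolute constant that may change from line to line, and $\|\cdot\|_r$ is the $r$-th moment norm. Intervals may be empty.

### A.1 Sums of Bernoulli Variables

Let $1\ge p_1\ge\dots\ge p_{m-1}\ge0$. For $0\le j\le m-1$, let $Z_j$ be a sum of independent Bernoulli variables with means $p_1,\dots,p_j$, and let $\sigma_j^2$ be its variance. Put
$$
a_j=\Pr(Z_j=k-1),\qquad b_j=\Pr(Z_j=k-2),\qquad F_j=\Pr(Z_j\le k-1).
$$
Then
$$
a_{j+1}=(1-p_{j+1})a_j+p_{j+1}b_j,\qquad F_{j+1}=F_j-p_{j+1}a_j. \tag{4}
$$
Call $j$ *deficient* if $b_j\ge a_j$. We use the standard facts that $Z_j$ has a log-concave mass function and fourth central moment at most $\sigma_j^2+3\sigma_j^4$.

**Lemma A.1.**

*(a) If all $p_i\in(0,1)$, there is a $d$ such that the deficient indices are exactly those below $d$. The sequence $a_j$ is nondecreasing for $j\le d$ and strictly decreasing for $j\ge d$. For arbitrary $p_i\in[0,1]$, every set $\{j:a_j>y\}$ consists of consecutive integers.*

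*(b) If all $p_i\in(0,1)$ and $j$ is deficient, then $\Pr(Z_j\le k-2)\ge c_0$ for an absolute constant $c_0>0$.*

*(c) With $D=1+\sum_{i<k}(1-p_i)$, every $j$ satisfies $a_j\le C F_j^{3/4}\sqrt D\,/\,(D+1+\sigma_j^2)$.*

*Proof.* (a) Suppose $b_j<a_j$, so that $j\ge k-1$ and $a_{j+1}>0$. Log-concavity gives $\Pr(Z_j=k-3)\,a_j\le b_j^2$. Therefore $b_{j+1}a_j\le a_{j+1}b_j<a_{j+1}a_j$, and $j+1$ is not deficient either. The monotonicity claims now follow from (4). They imply $a_j\ge\min(a_i,a_l)$ for $i\le j\le l$, and this inequality extends to arbitrary $p_i$ by continuity.

Before (b) and (c), we prove a local bound. Write $Z=Z_j$, with mean $\mu$ and variance $\sigma^2$, and let $Z^{-i}$ omit the $i$-th summand. For every integer $r$,
$$
\mathbb E[(\mu-Z)\mathbf 1\{Z\le r\}]=\sum_{i\le j}p_i(1-p_i)\Pr(Z^{-i}=r).
$$
Also $\Pr(Z=r)\le\Pr(Z^{-i}=r)+\Pr(Z^{-i}=r-1)$. Adding the identities for $r$ and $r-1$ and applying Hölder's inequality gives
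$$
\sigma^2\Pr(Z=r)\le2\Pr(Z\le r)^{3/4}(\sigma^2+3\sigma^4)^{1/4}.
$$
Use this for $\sigma\ge1$, and $\Pr(Z=r)\le\Pr(Z\le r)^{3/4}$ for $\sigma<1$. In both cases,
$$
\Pr(Z=r)\le4\Pr(Z\le r)^{3/4}\big/\sqrt{1+\sigma^2}. \tag{5}
$$

(b) The claim is trivial for $j\le k-2$. Otherwise $b_j\ge a_j>0$, so $Z$ has a mode $r\le k-2$ by log-concavity. Chebyshev's inequality puts mass at least $3/4$ on at most $4\sigma+1$ integers. Hence $\Pr(Z=r)\ge3/(16\sigma+4)$, and (5) gives the claim.

(c) We may assume $j\ge k-1$. Put $\nu=1+\sigma^2$. If $D/4\le\nu\le4D$, use (5). Otherwise, consider
$$
e=\mu-(k-1)=\sum_{k\le i\le j}p_i-(D-1).
$$
We claim that
$$
\tfrac12(D-1-|e|)\le\sigma^2\le2(D-1)+e.
$$
For the upper bound, bound $p_i(1-p_i)$ by $1-p_i$ when $i<k$ and by $p_i$ when $i\ge k$. For the lower bound, if $p_i\ge1/2$ for all $i<k$, then $\sigma^2\ge(D-1)/2$. If not, then $p_i<1/2$ for all $i\ge k$, so $\sigma^2\ge(D-1+e)/2$.

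When $\nu>4D$ or $\nu<D/4$, these bounds give $|e|\ge\max(D,\nu)/2$. Bernstein's inequality then yields $a_j\le\exp(-\max(D,\nu)/10)$. Hence $a_j\le F_j^{3/4}a_j^{1/4}\le CF_j^{3/4}/(D+\nu)$. ∎

### A.2 Moving One Candidate

Fix a price policy $\pi_{q,c,1}$, which always uses the smallest maximizer. Call candidates $2,\dots,m$ the *rivals*, and fix their sorted positions $w_1<\dots<w_{m-1}$. Let the position $u$ of candidate 1 vary, with ties in position broken against candidate 1.

Let $I$ be the set of $u$ at which candidate 1 is listed. For $u\in I$, let $j(u)$ be the number of rivals listed. These are the top $j(u)$ rivals, and they include all those with $w_i\le u$. Let $I_2\subseteq I$ be the set on which $j(u)$ is deficient for the probabilities $q_i=q(w_i)$, and let $I_1=I\setminus I_2$.

**Lemma A.2.**

*(a) Both $I$ and $I_1$ are initial segments of $[0,1]$. The function $j(u)$ is nondecreasing on $I_1$ and nonincreasing on $I_2$.*

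*(b) If $I_2\ne\emptyset$, then $m\ge2$, and for every $u>w_{m-1}$ the failure probability under $q$, given the positions, is at least $c_0$.*

*Proof.* We use the notation of Section A.1 with $p_i=q_i$. The *value* of a set of candidates is its success probability under $q$ minus $c$ times its size. Among sets of permitted size, the shortlist has the greatest value, and every set with fewer members has strictly smaller value.

The top $j$ rivals have value $\Omega_j=1-F_j-cj$. Adding candidate 1 changes this by $xa_j-c$, where $x=q(u)$. So, for $u\in I$, the index $j(u)$ is the smallest maximizer of
$$
\Psi_x(j)=\Omega_j+xa_j
$$
over the $j\ge0$ with $\ell\le j+1\le\bar\ell$. By (4),
$$
\Psi_x(j+1)-\Psi_x(j)=q_{j+1}\big[(1-x)a_j+xb_j\big]-c. \tag{6}
$$

(a) Let $u'<u$ with $u\in I$. Suppose $u'\notin I$. The shortlist $S'$ at $u'$ then consists of rivals ranked above candidate 1, so it has fewer members than the shortlist $S$ at $u$. Thus $S$ has strictly greater value than $S'$ at $u$. Moving candidate 1 to $u'$ leaves the value of $S'$ unchanged and does not decrease that of $S$. This contradicts the optimality of $S'$, so $I$ is an initial segment.

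Now let $u'<u$ both lie in $I$. Write $x'=q(u')\ge x=q(u)$, $j'=j(u')$ and $j=j(u)$. If $j\ne j'$, then one of the inequalities $\Psi_x(j)\ge\Psi_x(j')$ and $\Psi_{x'}(j')\ge\Psi_{x'}(j)$ is strict. Adding them gives $(x'-x)(a_{j'}-a_j)>0$, so
$$
j\ne j'\ \Longrightarrow\ a_{j'}>a_j. \tag{7}
$$
If both points lie in $I_1$, then (7) and Lemma A.1(a) give $j'\le j$.

It remains to show that $j\le j'$ whenever $j'$ is deficient, since this also forces $u\in I_2$. Suppose instead that $j>j'$. By (7) and Lemma A.1(a), $j>d$, so $b_{j-1}<a_{j-1}$. The optimality of $j'$, together with (6) and $b_{j'}\ge a_{j'}$, gives
$$
q_{j'+1}a_{j'}\le c. \tag{8}
$$
We next show that $c\le q_ja_j$. If $x\ge q_j$, the optimality of $j$ and (6) give
$$
c\le q_j[(1-x)a_{j-1}+xb_{j-1}]\le q_j[(1-q_j)a_{j-1}+q_jb_{j-1}]=q_ja_j.
$$
If $x<q_j$, removing candidate 1 leaves a set of size $j\ge j'+1\ge\ell$, which is permitted. Hence $c\le xa_j\le q_ja_j$. In either case $c\le q_ja_j<q_{j'+1}a_{j'}\le c$, a contradiction.

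(b) No index is deficient when $k=1$, so $m\ge k\ge2$. Take $u'\in I_2$, with $x'$ and $j'$ as above, and let $u>w_{m-1}$. We show that the shortlist at $u$ contains at most one candidate outside the top $j'$ rivals. It then fails whenever $Z_{j'}\le k-2$, and Lemma A.1(b) applies.

First let $u\in I$, so that $j(u)=m-1$. Then $j'=m-1$ too. This follows from (a) if $u'\le u$, and it holds for $u'>u$ because candidate 1 is then ranked last at $u'$.

Now let $u\notin I$, so that the shortlist consists of the top $i$ rivals for some $i$. Suppose $i\ge j'+2$. All sizes from $j'+1$ to $i$ are then permitted, so (8) holds and $\Omega_i>\Omega_{j'+1}$. Also $\Omega_i\ge\Omega_{i-1}$, that is, $q_ia_{i-1}\ge c$. Since $q_i\le q_{j'+1}$, this and (8) imply $a_{i-1}\ge a_{j'}$. At $u'$, candidate 1 is listed and rival $j'+1$ is not, so $x'\ge q_{j'+1}\ge q_i$. Therefore
$$
\Psi_{x'}(i-1)=\Omega_i+c+(x'-q_i)a_{i-1}>\Omega_{j'+1}+c+(x'-q_{j'+1})a_{j'}=\Psi_{x'}(j').
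$$
This contradicts the optimality of $j'$. Hence $i\le j'+1$. ∎

### A.3 Cumulative Error of Isotonic Regression

**Lemma A.3.** *Let $U_1,\dots,U_n$ be independent and uniform, let $\psi:[0,1]\to[0,1]$, and let $\gamma\in(0,1]$. Put $A(u)=\sum_{U_i\le u}\psi(U_i)$ and $\mu(u)=\mathbb EA(u)$. There is a random variable $H\ge0$, with $\|H\|_r\le Cr$ for all $r\ge1$, such that*
$$
|A(u)-\mu(u)|\le\gamma\,(A(u)+\mu(u))+H/\gamma\qquad\text{for all }u.
$$
*In particular, $\gamma=1/2$ gives $A\le3\mu+4H$ and $\mu\le3A+4H$.*

*Proof.* Let $M_\pm=\sup_u[\pm(A-\mu)-\gamma(A+\mu)]$. With independent random signs $\omega_i$, let
$$
M=\sup_u\sum_{U_i\le u}(\omega_i-\gamma)\psi(U_i).
$$
By Jensen's inequality, replacing $\mu$ by an independent copy of $A$ can only increase $\mathbb Ee^{\gamma M_\pm/2}$. Swap each $U_i$ with its copy according to $\omega_i$. The resulting supremum is at most a sum of two variables distributed as $M$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{\gamma M_\pm/2}\le\mathbb Ee^{\gamma M}$.

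Given the $U_i$, the process $\exp\big(2\gamma\sum_{U_i\le u}(\omega_i-\gamma)\psi(U_i)\big)$ is a supermartingale in $u$, because $\cosh(2\gamma\psi)\le e^{2\gamma^2\psi}$. The maximal inequality gives $\Pr(\gamma M>x)\le e^{-2x}$, so $\mathbb Ee^{\gamma M}\le2$. Take $H=\gamma\max(M_+,M_-,0)$. ∎

For the next lemma, let $\eta$ be nonincreasing, take $L$ and $\delta$ as in Theorem 4.2, and define
$$
\Gamma(u)=m\int_0^u(\hat\eta-\eta),\qquad v(u)=m\int_0^u\eta(1-\eta),\qquad
\xi_s=\sup_u\frac{|\Gamma(u)|}{\sqrt{\delta s}\,(1+v(u)/s)^{2/3}}.
$$

**Lemma A.4.** *For every fixed $s\ge\delta$, we have $\|\xi_s\|_L\le C$.*

*Proof.* Fix $u_0\in[0,1]$ and $\gamma\in(0,1/2]$, and put $V=n_1\int_0^{u_0}\eta(1-\eta)$. Sort the $n_1$ examples by position. Write $Y_i$, $\eta_i$ and $\hat\eta_i$ for their labels, true probabilities and fitted values. Let $G_i$, $G_i^\star$, $\hat G_i$ and $V_i$ be the partial sums of $Y_i$, $\eta_i$, $\hat\eta_i$ and $\eta_i(1-\eta_i)$. Recall that $\hat G$ is the least concave majorant of $G$. Let $r$ be the number of examples in $[0,u_0]$. Lemma A.3 gives $\|V_r\|_L\le C(V+L)$.

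*Error on the sample.* Given the positions, $\exp(\pm\gamma(G_i-G_i^\star)-\gamma^2V_i)$ are supermartingales, since $e^x\le1+x+x^2$ for $|x|\le1$. Hence $|G_i-G_i^\star|\le\gamma V_i+H_0/\gamma$ for all $i$, where $H_0\ge0$ and $\Pr(H_0>x)\le2e^{-x}$.

The map $y\mapsto y+\gamma y(1-y)$ is increasing on $[0,1]$. So $G_i^\star+\gamma V_i+H_0/\gamma$ is a concave majorant of $G$, and it therefore majorizes $\hat G$. Together with $\hat G\ge G$, this gives
$$
M:=\max_{i\le r}|\hat G_i-G_i^\star|\le\gamma V_r+H_0/\gamma .
$$
Bound $|\hat\eta_i-\eta_i|$ by $(1-\hat\eta_i)+(1-\eta_i)$ on the initial block where $\eta_i\ge1/2$, and by $\hat\eta_i+\eta_i$ afterwards. Summing,
$$
\sum_{i\le r}|\hat\eta_i-\eta_i|\le2\sum_{i\le r}\min(\eta_i,1-\eta_i)+3M\le4V_r+3M. \tag{9}
$$

*Error on the population.* On $[0,u_0]$, write $\hat\eta-\eta=\int_0^1(\mathbf 1\{\hat\eta>y\}-\mathbf 1\{\eta>y\})\,dy$. Both level sets are initial segments. So the integrand is $\pm\mathbf 1_{K_y}$, where $K_y$ is an interval with one endpoint at a deterministic point $\tau_y$.

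Let $\#K$ be the number of examples in $K$, and let $|K|$ be its length. Apply Lemma A.3 with $\psi$ an indicator, once to the right of $\tau_y$ and once, by reflection, to the left. After rearranging, every interval $K$ with an endpoint at $\tau_y$ satisfies
$$
\big|\#K-n_1|K|\big|\le4\gamma\,\#K+2H_y/\gamma,\qquad\text{where }\|H_y\|_L\le CL.
$$
The set $K_y\cap[0,u]$ is such an interval, or the difference of two such intervals contained in $K_y$. Moreover, $\int_0^1\#K_y\,dy$ is the left side of (9). Integrating over $y$ therefore gives
$$
\sup_{u\le u_0}\Big|n_1\int_0^u(\hat\eta-\eta)\Big|\le M+8\gamma(4V_r+3M)+\frac4\gamma\int_0^1H_y\,dy.
$$
By Minkowski's inequality, the right side has $L$-th moment norm at most $C(\gamma V+L/\gamma)$. The choice $\gamma=\min(1/2,\sqrt{L/V})$ makes this at most $C(\sqrt{LV}+L)$.

*Summing over scales.* Let $M_s=\sup\{|\Gamma(u)|:v(u)\le s\}$. Multiplying the last bound by $m/n_1$ gives $\|M_s\|_L\le C(\sqrt{\delta s}+\delta)\le C\sqrt{\delta s}$ for $s\ge\delta$. Finally,
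$$
\xi_s\le\sum_{i\ge0}2^{-2(i-1)/3}M_{2^is}\big/\sqrt{\delta s},
$$
and the $i$-th term has norm at most $C2^{-i/6}$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

Choose $a$ and $\theta$ with $(1-a)^m=4\beta$ and $(1-\theta)^m=1/8$. Let $\eta=1$ on $[0,a]$ and $\eta=\theta$ elsewhere. Consider the policy that lists only the top candidate if that candidate lies in $[0,a]$, and lists everyone otherwise. It fails with probability $\beta/2$ and has size at most $1+4\beta m$.

A threshold at a position smaller than $a$ fails with probability at least $4\beta$. A threshold at position $a+(1-a)y$, with $y\in[0,1]$, has size at least $my$ and fails with probability $4\beta(1-y\theta)^m\ge4\beta\,8^{-y}$. So it needs $y\ge2/3$. Listing the top $j\ge1$ candidates fails with probability $4\beta\,8^{-j/m}$, so it needs $j\ge2m/3$. ∎

### B.2 Proof of Theorem 3.2

All instances have $X$ uniform on $[0,1]$ and $f(x)=1-x$. A policy therefore has the same size in each of them.

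(a) Put $\beta'=(1+\varepsilon)\beta\le3/8$ and define $\theta$ by $(1-\theta)^k=1-\beta'$. Bernoulli's inequality gives $k\theta\ge\beta'$ and $k\theta/(1-\theta)\le\beta'/(1-\beta')\le2\beta'$. Let $P_1$ and $P_0$ have
$$
\eta_1\equiv1-\theta,\qquad \eta_0=1-\theta+8\varepsilon\theta\,\mathbf 1_{[0,k/m]}.
$$
Let $\mathcal A$ be the event that the algorithm returns a policy of size at most $k$.

Under $P_1$, every such policy fails with probability at least $\beta'$. If $\ell=k$, this holds because it almost surely lists exactly $k$ candidates. If $\beta\le1/(3k)$, then $\beta'\le1/(k+1)$, so a list of any size $j$ succeeds with probability at most $(1-\beta')j/k$, and we take expectations. By (V), $P_1(\mathcal A)\le\alpha$.

Under $P_0$, let $K$ be the number of the top $k$ candidates that lie in $[0,k/m]$. Then $K=\min(k,Z)$ with $Z\sim\mathrm{Bin}(m,k/m)$, and $\mathbb EK=k-\frac12\mathbb E|Z-k|\ge k/2$. Given $K$, listing the top $k$ succeeds with probability at least $(1-\beta')(1+8\varepsilon\theta K)$. Its failure probability is thus at most $\beta'(1-2\varepsilon)\le(1-\varepsilon)\beta$. By (O), $P_0(\mathcal A)\ge1-\alpha$.

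For a single example,
$$
\mathrm{KL}(P_0\|P_1)\le\chi^2(P_0\|P_1)=\frac km\cdot\frac{64\varepsilon^2\theta}{1-\theta}\le\frac{144\beta\varepsilon^2}m.
$$
The Bretagnolle–Huber inequality states that $P_0(\mathcal A^c)+P_1(\mathcal A)\ge\frac12e^{-n\,\mathrm{KL}(P_0\|P_1)}$. The left side is at most $2\alpha$, which proves (a).

(b) Let $Z\sim\mathrm{Bin}(m,p)$ have mean $\mu$ and variance $\sigma^2$, and put $\varphi(p)=\Pr(Z<k)$. We claim that, when $\varphi\le1/2$,
$$
-p(1-p)\varphi'(p)=\mathbb E[(\mu-Z)\mathbf 1\{Z<k\}]\ge\varphi\sigma/4.
$$
The equality follows by differentiating the mass function. The expectation equals $\varphi(1-\varphi)\big(\mathbb E[Z\mid Z\ge k]-\mathbb E[Z\mid Z<k]\big)\ge\varphi/2$, which settles the case $\sigma\le1$.

For $\sigma\ge1$, let $z(\cdot)$ be the quantile function of $Z$. The expectation is the value at $\varphi$ of $x\mapsto\int_0^x(\mu-z(y))\,dy$. This function is concave, vanishes at $0$ and $1$, and has maximum $\frac12\mathbb E|Z-\mu|$. Its value at $\varphi\le1/2$ is therefore at least $\frac\varphi2\mathbb E|Z-\mu|$. Hölder's inequality gives $\mathbb E|Z-\mu|\ge\sigma^3/\sqrt{\mathbb E(Z-\mu)^4}\ge\sigma/2$, which proves the claim.

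With $p=\sin^2\omega$, the claim reads $-d\ln\varphi/d\omega\ge\sqrt m/2$. Choose $\omega_0,\omega_1\in(0,\pi/2)$ at which $\varphi$ equals $(1-\varepsilon)\beta$ and $(1+\varepsilon)\beta$, respectively. Then $|\omega_0-\omega_1|\le5\varepsilon/\sqrt m$.

If $\eta\equiv\sin^2\omega_1$, no policy has failure probability at most $\beta$, so (V) requires abstention. If $\eta\equiv\sin^2\omega_0$, then (O) forbids it. The algorithm thus distinguishes the two instances with both error probabilities at most $\alpha$. By Cauchy–Schwarz, the Hellinger affinity of the two sample distributions is at most $2\sqrt\alpha$. This affinity equals $\cos^n(\omega_0-\omega_1)\ge\exp(-25n\varepsilon^2/m)$, and (b) follows. ∎

### B.3 Proof of Proposition 4.1

For $x\in[\ell,\bar\ell]$, let $c=\inf\{c'\ge0:\mathbb EJ_{c'}^-\le x\}\le1$. Bounded convergence gives $\mathbb EJ_c^-\le x\le\mathbb EJ_c^+$, so some $z$ yields size $x$.

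Since $q$ is nonincreasing, the top $j$ candidates have the greatest success probability among all sets of size $j$. Hence $\pi_{q,c,z}$ minimizes $\phi(\cdot\,;q)+c\,\mathrm{size}(\cdot)$, because it does so on every pool. For $c\ge0$, this implies the second claim. ∎

### B.4 Proof of Theorem 4.2

We interpolate between $\eta$ and $\hat\eta$ and bound the derivative of the failure probability. Note that $\delta\le\beta$, because $\rho\le1$.

**Step 1: an event that does not depend on the policy.** Let $W=(U_2,\dots,U_m)$ be the rivals in a fresh pool, with sorted positions $w_i$. Define
$$
s=1+\sum_{i<k}(1-\eta(w_i)),\qquad \hat s=1+\sum_{i<k}(1-\hat\eta(w_i)),
$$
$$
R=\sup_u\frac{1+v(u)}{1+\sum_{w_i\le u}\eta(w_i)(1-\eta(w_i))}\ \ge1,\qquad \Xi=\xi_s\,(1+\hat s/s)^{1/6}R^{2/3}.
$$
Let $\mathbb E_W$ denote expectation over $W$ only. The variable $s\ge1$ is independent of the calibration data, and $L\ge12$. So Lemma A.4, Fubini's theorem and Jensen's inequality show that $(\mathbb E_W\xi_s^{12})^{1/12}$ has $L$-th moment norm at most $C$. The same is true of $\xi_\beta$. By Markov's inequality, with probability at least $1-2e^{-L}\ge1-\alpha/3$,
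$$
\xi_\beta\le C\qquad\text{and}\qquad\mathbb E_W\xi_s^{12}\le C.
$$
Fix calibration data for which both bounds hold.

The first bound gives $|\Gamma|\le C(1+v)$. Since $v(u)\le1+(m-1)\int_0^u(1-\eta)$, it follows that
$$
1+(m-1)\int_0^u(1-\hat\eta)\le C\Big(1+(m-1)\int_0^u(1-\eta)\Big)\qquad\text{for all }u.
$$
Apply Lemma A.3 to $W$ with $\gamma=1/2$ and $\psi=1-\hat\eta$, $1-\eta$ and $\eta(1-\eta)$. Call the resulting variables $H_1$, $H_2$ and $H_3$. Then $\hat s/s\le C(1+H_1)(1+H_2)$ and $R\le C(1+H_3)$. Hölder's inequality now gives
$$
\mathbb E_W\Xi^4\le C. \tag{10}
$$

We will also use that changing one coordinate of $W$ changes $\Xi$ by at most a constant factor. Indeed, $s-1$ is the sum of the $k-1$ smallest of the numbers $1-\eta(U_i)$. So $s$ changes by at most $1$, and hence by a factor of at most $2$. The same holds for $\hat s$ and for the denominator in $R$. By its definition, $\xi_s$ then changes by at most a constant factor.

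**Step 2: the derivative.** It suffices to prove (2) for $z=1$. The case $z=0$ follows by letting the price increase to $c$, and mixtures follow by the triangle inequality. So let $\pi=\pi_{q,c,1}$, and put
$$
p_t=(1-t)\eta+t\hat\eta,\qquad \phi(t)=\phi(\pi;p_t),\qquad \Phi=\max\Big(\beta,\ \phi(\pi;q),\ \max_{0\le t\le1}\phi(t)\Big)\le1.
$$
Fix $t<1$. Define $I$, $I_1$, $I_2$ and $j(u)$ from $q$ as in Section A.2. From now on, however, compute $a_j$, $F_j$, $\sigma_j$ and $D$ from the nonincreasing probabilities $p_t(w_i)$.

Given the positions, the failure probability is multilinear in the qualification probabilities. The label of candidate 1 matters exactly when candidate 1 is listed and precisely $k-1$ listed rivals are qualified. By symmetry among the candidates, we obtain the Margulis–Russo formula
$$
\phi'(t)=-\mathbb E_W\int_I g\,d\Gamma,\qquad\text{where }g(u)=a_{j(u)}. \tag{11}
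$$
Let $u_1=\max\{u\in[0,1]:(1-t)v(u)\le1\}$, and split $I$ into the intervals
$$
K_1=I_1\cap[0,u_1],\qquad K_2=I_1\cap(u_1,1],\qquad K_3=I_2.
$$
By Lemma A.2(a), $j(u)$ is monotone on each such interval $K$. By Lemma A.1(a), the level set $K^y=\{u\in K:g(u)>y\}$ is then an interval. Consequently, with $\sup\emptyset=0$,
$$
\Big|\int_Kg\,d\Gamma\Big|=\Big|\int_0^1\!\!\int_{K^y}d\Gamma\,dy\Big|\le2\int_0^1\sup_{K^y}|\Gamma|\,dy. \tag{12}
$$

**Step 3: the interval $K_1$.** Let $h(u)=F_{j(u)}$ on $I_1$ and $h(u)=0$ elsewhere, and put $\bar h=\mathbb E_Wh$. By Lemma A.2(a), $h$ is nonincreasing. Also $g\le h$ on $I_1$. If candidate 1 is unqualified and has position $u$, the policy fails under $p_t$ with probability at least $\bar h(u)$.

Let $N_u$ be the number of unqualified candidates in $[0,u]$ under $p_t$. It is binomial with mean $\mu=m\int_0^u(1-p_t)\ge(1-t)v(u)$. By symmetry, the monotonicity of $\bar h$ and Hölder's inequality,
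$$
\mu\,\bar h(u)\le\mathbb E[N_u\mathbf 1\{\text{failure}\}]\le\Phi^{3/4}\|N_u\|_4\le C\Phi^{3/4}(\mu^{1/4}+\mu).
$$
Hence
$$
\bar h(u)\le C\Big(\frac{\Phi}{(1-t)v(u)}\Big)^{3/4}\qquad\text{for }u\le u_1. \tag{13}
$$

Put $\chi=(1+v/\beta)^{2/3}$, so that $|\Gamma|\le C\sqrt{\delta\beta}\,\chi$ by Step 1. If $\sup K_1^y>u$, then $h(u)>y$. Therefore
$$
\int_0^1\chi(\sup K_1^y)\,dy\le1+\int_0^{u_1}h\,d\chi .
$$
Insert this in (12), take expectations, use (13) and substitute $x=v(u)/\beta$. Since $\int_0^\infty x^{-3/4}(1+x)^{-1/3}\,dx$ is finite and $\Phi\ge\beta$, we get
$$
\mathbb E_W\Big|\int_{K_1}g\,d\Gamma\Big|\le C(1-t)^{-3/4}\sqrt{\delta\beta}\,(\Phi/\beta)^{3/4}. \tag{14}
$$

**Step 4: a bound for fixed rivals.** Let $K$ be $K_2$ or $K_3$, and put $F_K=\sup_{u\in K}F_{j(u)}$. We have $D=(1-t)s+t\hat s$. By the concavity of $y(1-y)$ and the definition of $R$,
$$
1+\sigma_{j(u)}^2\ge(1-t)(1+v(u))/R .
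$$
Lemma A.1(c) thus gives, on $K$,
$$
g(u)\le\frac{A}{1+v(u)/\lambda},\qquad\text{where } A=\frac{CF_K^{3/4}}{\sqrt D}\ \text{ and }\ \lambda=\frac{RD}{1-t}\ge s.
$$
So $K^y$ is empty for $y\ge A$. For $0<y<A$ and $u\in K^y$,
$$
1+v(u)/s\le(\lambda/s)(1+v(u)/\lambda)\le(\lambda/s)(A/y).
$$
Now use (12), the definition of $\xi_s$, and $\int_0^A(A/y)^{2/3}dy=3A$. Since $D\le s+\hat s$, this gives
$$
\Big|\int_Kg\,d\Gamma\Big|\le6A\,\xi_s\sqrt{\delta s}\,(\lambda/s)^{2/3}\le C(1-t)^{-2/3}\sqrt\delta\;\Xi\,F_K^{3/4}. \tag{15}
$$

**Step 5: the intervals $K_2$ and $K_3$.** We show that both satisfy
$$
\mathbb E_W\big[\Xi F_K^{3/4}\,\mathbf 1\{K\text{ has positive length}\}\big]\le C\sqrt\Phi. \tag{16}
$$

The interval $K_2$ is empty unless $u_1<1$. In that case $(1-t)v(u_1)=1$ and $F_{K_2}\le h(u_1)$. By Hölder's inequality, (10) and (13), the left side of (16) is at most $C\bar h(u_1)^{3/4}\le C\Phi^{9/16}\le C\sqrt\Phi$.

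For $K_3$, we may assume $m\ge2$. Let $\mathcal E$ be the event that $I_2$ has positive length, and put $\Delta=m(1-w_{m-1})$ and $x=\sqrt\Phi$. Exactly one candidate in the pool is ranked last. Symmetry and Lemma A.2(b) therefore give
$$
\Phi\ge\phi(\pi;q)=m\Pr\nolimits_q(\text{failure},\ U_1>w_{m-1})\ge c_0\,\mathbb E_W[\Delta\mathbf 1_{\mathcal E}].
$$
A union bound gives $\Pr(\Delta\le x)\le x$, so $\Pr(\mathcal E)\le x+\Phi/(c_0x)\le Cx$. Thus $\mathbb E_W[(\Delta+x)\mathbf 1_{\mathcal E}]\le C\Phi$.

Let $\Xi^{(i)}$ be $\Xi$ with $U_i$ replaced by an independent copy. It is independent of $U_i$ and has the same law as $\Xi$, and $\Xi\le C\Xi^{(i)}$ by Step 1. Hence
$$
\mathbb E_W\frac{\Xi^4}{(\Delta+x)^3}\le C\sum_{i=2}^m\mathbb E\big[(\Xi^{(i)})^4\big]\;\mathbb E\frac1{(m(1-U_i)+x)^3}\le\frac C{x^2}=\frac C\Phi .
$$
Hölder's inequality now yields
$$
\mathbb E_W[\Xi\mathbf 1_{\mathcal E}]\le\big(\mathbb E_W[(\Delta+x)\mathbf 1_{\mathcal E}]\big)^{3/4}\Big(\mathbb E_W\frac{\Xi^4}{(\Delta+x)^3}\Big)^{1/4}\le C\sqrt\Phi.
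$$
Since $F_{K_3}\le1$, this proves (16).

**Step 6: integration.** Combining (11) and (14)–(16), and using $\Phi\ge\beta$,
$$
|\phi'(t)|\le C(1-t)^{-3/4}\sqrt{\delta/\beta}\;\Phi.
$$
The factor $(1-t)^{-3/4}$ is integrable. So, for a large enough $C_1$, we have $|\phi(t)-\phi(0)|\le\rho\Phi/2$ for all $t\in[0,1]$. Since $\rho\le1$, the definition of $\Phi$ then gives $\Phi\le\beta+\phi(\pi;q)+\phi(0)+\Phi/2$. Therefore
$$
|\phi(1)-\phi(0)|\le\rho\Phi/2\le\rho\,\big(\beta+\phi(\pi;q)+\phi(0)\big),
$$
which is (2). ∎

### B.5 Proof of Theorem 4.3

*Validity.* Condition on the first $n_1$ examples, and assume $r\ge1$. For finite $c$, we have $J_c^-\ge T$ if and only if $c<\Lambda$, and $J_c^+\ge T$ if and only if $c\le\Lambda$. So $\pi_{\hat q,c,z}$ fails with probability
$$
G(c,z)=\Pr(\Lambda<c)+z\Pr(\Lambda=c).
$$
Define $G$ by the same formula for $c=\pm\infty$. It is nondecreasing in the lexicographic order, and $G(\Lambda,\zeta)$ is uniform on $[0,1]$. Hence $B=G(\hat c,\hat z)$ is the $r$-th smallest of $N$ independent uniform variables, and
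$$
\Pr(B>\beta)=\Pr(\mathrm{Bin}(N,\beta)<r)\le\alpha/3.
$$
If $\hat c$ is finite, then $\mathrm{fail}(\hat\pi)=B$. If $\hat c=\infty$, then $\mathrm{fail}(\hat\pi)=\Pr(T>\ell)=\Pr(\Lambda<\infty)\le B$. This proves the first claim, without using monotonicity.

*Optimality.* Take $C_0$ large enough that (3) implies $\rho\le\varepsilon/20$ and $\exp(-\varepsilon^2N\beta/32)\le\alpha/3$. The Chernoff bound for the lower tail then gives $r\ge(1-\varepsilon/4)N\beta>0$. Bernstein's inequality gives
$$
\Pr\big(B\le(1-\varepsilon/2)\beta\big)=\Pr\big(\mathrm{Bin}(N,(1-\varepsilon/2)\beta)\ge r\big)\le\exp(-\varepsilon^2N\beta/32)\le\alpha/3.
$$
So, with probability at least $1-\alpha$, inequality (2) holds for all price policies and
$$
(1-\varepsilon/2)\beta<B\le\beta. \tag{17}
$$
Work on this event, and let $\pi'$ be any policy with $\mathrm{fail}(\pi')\le(1-\varepsilon)\beta$. We must show that PSS returns a policy of size at most $\mathrm{size}(\pi')$.

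By monotonicity, no policy fails less often than the one that lists the top $\bar\ell$. If $\hat c=-\infty$, we would have $B\le\Pr(T>\bar\ell)\le\mathrm{fail}(\pi')$, contrary to (17). If $\hat c=\infty$, the returned policy has the least possible size, $\ell$. It remains to treat $\hat c\in[0,1]$. Suppose, for contradiction, that $\mathrm{size}(\pi')<\mathrm{size}(\hat\pi)$.

Put $q^\star=\kappa+(1-2\kappa)\eta$. By (1), exchanging $q^\star$ with $\eta$, or $\hat q$ with $\hat\eta$, changes any failure probability by at most $m\kappa\le\delta\le\rho\beta$. By Proposition 4.1, there is a price policy $\pi^\star$ for $q^\star$ with the same size as $\pi'$ and
$$
\phi(\pi^\star;q^\star)\le\phi(\pi';q^\star)\le(1-\varepsilon+\rho)\beta,\qquad \phi(\pi^\star;\eta)\le(1-\varepsilon+2\rho)\beta.
$$
Both numbers are at most $\beta$, so (2) gives $\phi(\pi^\star;\hat\eta)\le(1-\varepsilon+5\rho)\beta$. Since $\pi^\star$ has smaller size than $\hat\pi$, Proposition 4.1 for $\hat q$ gives
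$$
\phi(\hat\pi;\hat q)\le\phi(\pi^\star;\hat q)\le(1-\varepsilon+6\rho)\beta\le\beta,\qquad\phi(\hat\pi;\hat\eta)\le(1-\varepsilon+7\rho)\beta.
$$
Finally, apply (2) to $\hat\pi$, using $\phi(\hat\pi;\eta)=B\le\beta$. This gives $B\le(1-\varepsilon+10\rho)\beta\le(1-\varepsilon/2)\beta$, which contradicts (17). ∎

### B.6 Proof of Corollary 4.4

Policies can be mixed at random, so $\mathrm{OPT}$ is convex. Apply Theorem 4.3 with $\varepsilon=\varepsilon_n$, and write $(1-\varepsilon_n)\beta=(1-2\varepsilon_n)\beta+2\varepsilon_n(\beta/2)$. ∎

### B.7 Proof of Proposition 4.5

Define $B$ as in Section B.5, with $-T$ in place of $\Lambda$. It has the same distribution as before. For the rank $T$ in a fresh pool,
$$
\Pr(T>\hat J\mid\hat J)\le B\le\Pr(T\ge\hat J\mid\hat J).
$$
The first inequality gives (V). Under (3), event (17) has probability at least $1-\alpha$. By monotonicity, a policy that never lists more than $J<\hat J$ candidates fails with probability at least $\Pr(T>J)\ge B$. On (17), this exceeds $(1-\varepsilon)\beta$, which gives (O′).

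For the lower bound, use the two instances in the proof of Theorem 3.2(a). Let $\mathcal A$ be the event that the algorithm returns a policy that never lists more than $k$ candidates. Under $P_1$, every such policy fails with probability at least $\beta'$, whatever $k$ is. Under $P_0$, condition (O′) requires $\mathcal A$. The rest of that proof is unchanged. ∎
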